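# A Parallel Alternating Direction Method with a Condition-Free Linear Rate for Monotone Structured Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known linear rates of alternating direction methods depend on a condition number or an error bound. We remove this dependence by a randomized low-rank update of the penalty matrix. Consider any two-block monotone structured variational inequality (VI) with $r$ coupling constraints and a KKT point, and suppose that the sub-VIs are solved exactly. The expected squared distance to a solution, in the method's variable metric, then contracts by the factor $1-c/r$ per iteration, where $c$ is a very small absolute constant. With small fixed proximal terms, the expected relative KKT residual reaches $\varepsilon$ in $O(r\log(M/\varepsilon))$ iterations, where $M$ bounds the constraint matrices. On average, an iteration needs $O(1)$ sub-VIs and $O(r^2)$ other operations. The penalty matrix is nonsymmetric in general and can be kept symmetric for convex programs. We also prove that every deterministic method, whatever penalty matrices it chooses, needs $\Omega(r\log(1/\varepsilon))$ sub-VIs when $r\ge10$ and $r^2\varepsilon$ is sufficiently small.

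**Keywords**—structured variational inequalities, self-adaptive penalty, linear convergence, complexity lower bound

## I. Introduction

The problem studied here is the structured variational inequality (SVI)

$$\text{find } u^*\in\Omega \text{ such that } (u-u^*)^\top T(u^*)\ge0,\quad \forall u\in\Omega, \tag{1}$$

where $u=(x,y)$, $T(u)=(f(x),g(y))$ and

$$\Omega=\{(x,y)\mid x\in\mathcal X,\ y\in\mathcal Y,\ Ax+By=b\}.$$

The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, closed and convex, $f$ and $g$ are continuous and monotone, and $b\in\mathbb R^r$. With a multiplier $\lambda$, the problem takes the form

$$\text{find } w^*\in\mathcal W \text{ such that } (w-w^*)^\top Q(w^*)\ge0,\quad\forall w\in\mathcal W, \tag{2}$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix},\quad \mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^r .$$

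We measure accuracy by the KKT residual $\operatorname{res}(w)=\operatorname{dist}(0,Q(w)+N_{\mathcal W}(w))$, where $N_{\mathcal W}$ is the normal cone.

He [2] solves one sub-VI for each block in parallel and then takes a descent step. Sun and Liu [1] add proximal terms to make the sub-VIs strongly monotone. Both methods allow an arbitrary symmetric positive definite penalty matrix $H$, and their analysis rests on Fejér monotonicity in a norm built from $H$. This leaves open how much can be gained by choosing $H$ well.

For a fixed penalty, linear convergence is known under strong convexity and smoothness [3] or an error bound [4], with a rate depending on the corresponding constants. The classical variable-penalty theory [5] requires summable changes of the penalty, and the spectral rule of [6] adapts a scalar. Recent work on online scaling [7] obtains linear rates under smoothness and Polyak–Łojasiewicz-type conditions, and [8] treats quadratic programs.

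We show that the penalty can be learned so that the rate depends only on $r$. Assuming that (2) is solvable and the sub-VIs are solved exactly, we obtain the following results.

- A randomized parallel method contracts in expectation by the factor $1-c/r$ in its own metric (Theorem 1).
- If $T$ is strongly monotone, the same rate holds in the Euclidean norm, whatever the modulus (Theorem 2).
- If $T$ is only monotone, a regularized run gives expected residual at most $3\varepsilon\|w^*\|$ in $O(r\log(M/\varepsilon))$ iterations, where $M=1+\|A\|+3\|B\|$ (Theorem 3).
- For $r\ge10$ and $\varepsilon\le\varepsilon_0/r^2$, with $\varepsilon_0$ an absolute constant, no deterministic choice of penalties improves on the order $r\log(1/\varepsilon)$ (Theorem 4).

To our knowledge, bounds of this generality were previously available only for cutting-plane methods. These can be applied to the nonexpansive map of a splitting with fixed penalty. The inscribed ellipsoid algorithm needs $O(r\log(1/\varepsilon))$ evaluations [9], but solves an ellipsoid-fitting problem after each one. The method of [10] needs $O(r\log(r/\varepsilon))$ cuts and reaches amortized cost $O(r^2)$ per cut through fast matrix multiplication. Our method has the iteration order of the former and the overhead of the latter. It uses only low-rank updates, stores no cuts, and needs no bound on the solution.

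The classical $\Omega(r\log(1/\varepsilon))$ bound [11] concerns local oracles and does not imply Theorem 4. A sub-VI with a free penalty is a global operation: with $H=0$, it solves a whole block.

Several ingredients are borrowed. Minty [12] identified monotone graphs with nonexpansive maps. For a fixed symmetric penalty, our basic step is Spingarn's [13]. Making progress by rescaling goes back to space dilation [14] and to rescaling methods for conic feasibility [15,16]. Random directions are used in [17] to learn smooth Hessians. The lower bound uses a resisting oracle with orthogonal steps, as in [11,18], and freezes nearly tight constraints, as in [19].

Section II gives the method and its contractive properties. Section III derives the convergence bounds, Section IV proves the lower bound, and Section V concludes.

## II. New Algorithm and its Contractive Properties

We work with vectors $v=(z,\lambda)\in\mathbb R^{2r}$, where $z$ estimates the common value of $Ax$ and $b-By$. Define

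$$\Gamma_1=\{(Ax,\lambda)\mid x\in\mathcal X,\ (x'-x)^\top(f(x)-A^\top\lambda)\ge0\ \ \forall x'\in\mathcal X\},$$

$$\Gamma_2=\{(b-By,\lambda)\mid y\in\mathcal Y,\ (y'-y)^\top(g(y)-B^\top\lambda)\ge0\ \ \forall y'\in\mathcal Y\}.$$

Every solution $w^*$ of (2) gives a point $v^*=(Ax^*,\lambda^*)\in\Gamma_1\cap\Gamma_2$. Adding the inequalities that define two points of the same set yields

$$\begin{aligned}(z-\hat z)^\top(\lambda-\hat\lambda)&\ge(x-\hat x)^\top(f(x)-f(\hat x))\ge0&&\text{on }\Gamma_1,\\ -(z-\hat z)^\top(\lambda-\hat\lambda)&\ge(y-\hat y)^\top(g(y)-g(\hat y))\ge0&&\text{on }\Gamma_2.\end{aligned}\tag{3}$$

For $a\in\mathbb R^{2r}$, let $a_1,a_2\in\mathbb R^r$ be its two halves, and put

$$J=\operatorname{diag}(I,-I),\qquad q(a)=a^\top Ja=\|a_1\|^2-\|a_2\|^2 .$$

We call $F\in\mathbb R^{2r\times2r}$ a *frame* if $q(Fv)=2z^\top\lambda$ for all $v$. An example is the orthogonal matrix

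$$F_0=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$

A frame with $r\times r$ blocks $F_{ij}$ determines a metric $G=F^\top F$ and a penalty $H=F_{12}^{-1}F_{11}$. Lemma 1 shows that $H$ is well defined.

The two sub-VIs at a point $v=(z,\lambda)$ ask for $\tilde x\in\mathcal X$ and $\tilde y\in\mathcal Y$ such that

$$(x-\tilde x)^\top(f(\tilde x)-A^\top\lambda')\ge0\ \ \forall x\in\mathcal X,\qquad \lambda'=\lambda-H(A\tilde x-z), \tag{4}$$

$$(y-\tilde y)^\top(g(\tilde y)-B^\top\lambda'')\ge0\ \ \forall y\in\mathcal Y,\qquad \lambda''=\lambda-H^\top(z+B\tilde y-b). \tag{5}$$

They can be solved in parallel, and they produce

$$v'=(A\tilde x,\lambda')\in\Gamma_1,\qquad v''=(b-B\tilde y,\lambda'')\in\Gamma_2 .$$

Given an iterate $v^k$ and a frame $F_k$, define a map $\Psi_k$ on $\mathbb R^{2r}$ as follows. For $p\in\mathbb R^{2r}$, solve (4)–(5) at $v=v^k+F_k^{-1}p$ with penalty $H_k$, and set

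$$\Psi_k(p)=\big([F_k(v''-v^k)]_1,\ [F_k(v'-v^k)]_2\big).$$

**Self-Adaptive Parallel Descent Method**

**Step 0.** Choose $v^0\in\mathbb R^{2r}$. Take $F_0$ as above, $\delta=10^{-8}$ and $k=0$.

**Step 1. Prediction.** Compute $d=\Psi_k(0)$ and $\rho=\|d\|$. Let $\tilde u^k=(\tilde x^k,\tilde y^k)$ be the solutions of the two sub-VIs used. If $\rho=0$, stop.

**Step 2. Probing.** With probability $1/2$, set $p^0=d/\rho$. Otherwise draw $p^0$ uniformly from the $4r$ signed coordinate vectors. Independently, draw an integer $\ell\ge1$ with $\Pr(\ell=j)=\frac1{18}(\frac{17}{18})^{j-1}$. With $L=180\rho$, compute

$$p^j=\frac{\Psi_k(Lp^{j-1})-d}{L},\qquad j=1,\dots,\ell. \tag{6}$$

**Step 3. Descent Step.** Set $v^{k+1}=v^k+\frac12F_k^{-1}d$.

**Step 4. Penalty Update.** With $p=p^{\ell-1}$ and $p'=p^\ell$, let

$$X=p_1(p_2')^\top+p_1'p_2^\top .$$

In the *symmetric variant*, replace $X$ by $(X+X^\top)/2$. Set

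$$Z=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \Lambda=(I+\delta Z)^{-1}(I-\delta Z),\qquad F_{k+1}=\Lambda F_k. \tag{7}$$

Increase $k$ by one and return to Step 1.

**Assumptions.**

- The solution set $\mathcal W^*$ of (2) is nonempty.
- The sub-VIs are solvable and are solved exactly. Solvability is automatic in Theorems 2 and 3.
- The symmetric variant is used only if $f$ and $g$ are cyclically monotone, for example gradients of convex functions.

**Remark 1.** For symmetric $H$, (4)–(5) are the sub-VIs of [2] at a point with $Ax=z=b-By$. For convex programs they are the usual augmented Lagrangian minimizations.

**Remark 2.** If $\rho=0$, then $v'=v''=v^k$ by Lemma 2, so $(\tilde u^k,\lambda^k)$ solves (2). In that case we keep $\tilde u^k$ as the value of all later predictors.

**Lemma 1.** Let $F$ be a frame. Then $F$ and $F_{12}$ are invertible, $H+H^\top$ is positive definite, and

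$$[Fv]_1=0\iff\lambda=-Hz,\qquad [Fv]_2=0\iff\lambda=H^\top z. \tag{8}$$

If $\|X\|\le1$, the update (7) maps frames to frames. In the symmetric variant it preserves the form $F=F_0\operatorname{diag}(C,C^{-\top})$, for which $H=C^\top C$.

**Proof.** The definition of a frame says that $F^\top JF=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, so $F$ is invertible. Every nonzero $v$ with $[Fv]_1=0$ has $z^\top\lambda<0$. Hence $F_{12}$ is injective, the first equivalence holds, and $z^\top Hz>0$ for $z\ne0$.

The subspaces $[Fv]_1=0$ and $[Fv]_2=0$ are orthogonal complements for the bilinear form $z^\top\hat\lambda+\hat z^\top\lambda$. This gives the second equivalence.

Since $JZ=-ZJ$, the symmetric matrix $\Lambda$ satisfies $\Lambda J\Lambda=J$. Thus $\Lambda F$ is a frame. If $X$ is symmetric, then $F_0^\top ZF_0=\operatorname{diag}(X,-X)$, and the update replaces $C$ by $(I+\delta X)^{-1}(I-\delta X)C$. ∎

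Now fix an iteration $k$ and a solution $w^*$, and write

$$e=F_k(v^*-v^k),\qquad h=e-\tfrac12d .$$

Then $\|v^k-v^*\|_{G_k}=\|e\|$ and $\|v^{k+1}-v^*\|_{G_{k+1}}=\|\Lambda h\|$.

**Lemma 2.** There are nonexpansive maps $R_1,R_2:\mathbb R^r\to\mathbb R^r$ such that

$$F_k(\Gamma_1-v^k)=\{(a,R_1(a))\},\qquad F_k(\Gamma_2-v^k)=\{(R_2(a),a)\},$$

and $\Psi_k(p)=(R_2(p_2),R_1(p_1))$. The functions

$$s_1(a)=\|e_1-a\|^2-\|e_2-R_1(a)\|^2,\qquad s_2(a)=\|e_2-a\|^2-\|e_1-R_2(a)\|^2$$

are nonnegative. Moreover,

$$s_1(0)+s_2(0)=2d^\top h,\qquad \|h\|^2\le\|e\|^2-\tfrac14\rho^2, \tag{9}$$

$$(\tilde u^k-u^*)^\top(T(\tilde u^k)-T(u^*))\le d^\top h\le\tfrac12\|e\|^2. \tag{10}$$

**Proof.** By (3), $q$ is nonnegative on differences of points of the first set and nonpositive on differences of points of the second. So both sets are graphs of nonexpansive maps. By (4), (5) and (8), the points that define $\Psi_k(p)$ satisfy

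$$[F_k(v'-v^k)]_1=p_1,\qquad [F_k(v''-v^k)]_2=p_2 .$$

Hence the maps are defined everywhere and $\Psi_k$ has the stated form.

The point $e$ lies on both graphs, so $s_1,s_2\ge0$. Also

$$s_1(0)+s_2(0)=\|e\|^2-\|e-d\|^2=2d^\top h .$$

Thus $d^\top h\ge0$, and $\|e\|^2=\|h\|^2+d^\top h+\rho^2/4$ gives (9). Finally, apply (3) to $(v',v^*)$ and $(v'',v^*)$ with $p=0$. The left side of (10) is then at most $(s_1(0)+s_2(0))/2$, which proves (10). ∎

Assume from now on that $\rho>0$, and put

$$\eta=d^\top h/\rho\ge0,\qquad \omega=\eta/180+91\rho .$$

The next lemma shows that probing nearly preserves or increases the correlation with the unknown error $h$, separately in each block.

**Lemma 3.** Let $p=p^{j-1}$ and $p'=p^j$ be consecutive probes. For $i\in\{1,2\}$ and $\bar\imath=3-i$, define

$$\alpha_i=p_i^\top h_i,\quad \alpha_i'=(p'_{\bar\imath})^\top h_{\bar\imath},\quad \beta_i=p_i^\top h_{\bar\imath},\quad \beta_i'=(p'_{\bar\imath})^\top h_i .$$

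Then $\|p'_{\bar\imath}\|\le\|p_i\|$, $\|p\|\le1$, and

$$\alpha_i'-\alpha_i\ge-\omega. \tag{11}$$

In the symmetric variant, we also have

$$|\beta_i'-\beta_i|\le\alpha_i'-\alpha_i+2\omega. \tag{12}$$

**Proof.** The norm bounds follow from (6), nonexpansiveness and $\|p^0\|=1$. We treat $i=1$. The other case follows by exchanging the halves and changing the sign of $\lambda$.

Since $R_1(0)=d_2$ and $R_1(Lp_1)=d_2+Lp_2'$, expanding the squares gives

$$\alpha_1'-\alpha_1=\frac{s_1(Lp_1)-s_1(0)}{2L}+\frac{p_1^\top d_1+(p_2')^\top d_2}{2}-\frac L2\big(\|p_1\|^2-\|p_2'\|^2\big).$$

By (9), $s_1(0)/(2L)\le\eta/180$. The last two terms have absolute values at most $\rho$ and $90\rho$. Therefore

$$\Big|\alpha_1'-\alpha_1-\frac{s_1(Lp_1)}{2L}\Big|\le\omega, \tag{13}$$

and (11) follows.

In the symmetric variant, $\Gamma_1$ is cyclically monotone, because $\lambda^\top A(x'-x)\le f(x)^\top(x'-x)$ at its points. This property survives translation and the map $\operatorname{diag}(C,C^{-\top})$. If a cyclically monotone set contains $(0,0)$, $(z,\lambda)$ and $(\hat z,\hat\lambda)$, the two cycles through these points give

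$$|\lambda^\top\hat z-\hat\lambda^\top z|\le\lambda^\top z+\hat\lambda^\top\hat z+(\lambda-\hat\lambda)^\top(z-\hat z).$$

For $a=F_0(z,\lambda)$ and $\hat a=F_0(\hat z,\hat\lambda)$, this reads

$$|a_1^\top\hat a_2-a_2^\top\hat a_1|\le\tfrac12\big(q(a)+q(\hat a)+q(a-\hat a)\big).$$

Take $(0,d_2)$ as the origin on the graph of $R_1$, with $a=L(p_1,p_2')$ and $\hat a=(e_1,e_2-d_2)$. Then $q(a)\le L^2$, $q(\hat a)=s_1(0)$ and $q(a-\hat a)=s_1(Lp_1)$. Dividing by $L$, we obtain

$$|\beta_1'-\beta_1|\le\rho+\frac L2+\frac{s_1(0)+s_1(Lp_1)}{2L}\le\omega+\frac{s_1(Lp_1)}{2L}.$$

Together with (13), this proves (12). ∎

In particular, $\|X\|\le\|p_1\|^2+\|p_2\|^2\le1$. By Lemma 1 and induction, all $F_k$ are frames.

Extend the recursion (6) to all $j\ge1$. Let $\varphi(t)=t|t|$ and

$$Y_j=\sum_{i=1}^2\big((p_i^j)^\top h_i\big)^2,\qquad \Phi_j=\sum_{i=1}^2\varphi\big((p_i^j)^\top h_i\big).$$

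**Lemma 4.** In both variants,

$$\|h\|^2-\|\Lambda h\|^2\ge\delta\big[Y_\ell-9(\Phi_\ell-\Phi_{\ell-1})-371\omega^2\big]. \tag{14}$$

**Proof.** For $|t|\le\delta$ we have $\big(\frac{1-t}{1+t}\big)^2\le1-4t+9t^2$. Since $\|Z\|\le1$ and $9\delta\le1$,

$$\|h\|^2-\|\Lambda h\|^2\ge\delta\big(4h^\top Zh-\|Zh\|^2\big). \tag{15}$$

Use the notation of Lemma 3 with $j=\ell$. Before symmetrization,

$$h^\top Zh=2\sum_i\alpha_i\alpha_i',\qquad Zh=(\alpha_1'p_1+\alpha_2p_1',\ \alpha_1p_2'+\alpha_2'p_2).$$

As $\|p_i\|^2+\|p_i'\|^2\le1$, the Cauchy–Schwarz inequality gives $\|Zh\|^2\le\sum_i(\alpha_i^2+\alpha_i'^2)$. Hence the bracket in (15) is at least $\sum_i\psi(\alpha_i,\alpha_i')$, where

$$\psi(t,t')=8tt'-t^2-t'^2=\tfrac32(t+t')^2-\tfrac52(t'-t)^2 .$$

Replacing $X$ by $X^\top$ replaces each $\alpha$ by the corresponding $\beta$. The bracket in (15) is concave in $Z$, so in the symmetric variant it is at least $\frac12\sum_i[\psi(\alpha_i,\alpha_i')+\psi(\beta_i,\beta_i')]$.

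Put $\Delta_i=\alpha_i'-\alpha_i$. From $(2\alpha_i'-\Delta_i)^2\ge2\alpha_i'^2-\Delta_i^2$ we get

$$\psi(\alpha_i,\alpha_i')\ge3\alpha_i'^2-4\Delta_i^2 .$$

In the symmetric variant, (12) gives $\psi(\beta_i,\beta_i')\ge-5\Delta_i^2-20\omega^2$. Thus, in either variant,

$$4h^\top Zh-\|Zh\|^2\ge\tfrac12\sum_i\big(3\alpha_i'^2-9\Delta_i^2-20\omega^2\big). \tag{16}$$

We next claim that

$$\Delta_i^2\le2\big(\varphi(\alpha_i')-\varphi(\alpha_i)\big)+4\omega|\alpha_i'|+3\omega^2. \tag{17}$$

If $\Delta_i\ge0$, this follows from $\int_{\alpha_i}^{\alpha_i'}2|t|\,dt\ge\Delta_i^2/2$. Otherwise (11) gives $|\Delta_i|\le\omega$ and $\varphi(\alpha_i)-\varphi(\alpha_i')\le2\omega|\alpha_i'|+\omega^2$, and (17) again holds.

Substituting (17) into (16) and using $36\omega|\alpha_i'|\le\alpha_i'^2+324\omega^2$ yields (14). ∎

**Theorem 1.** Under the Assumptions, let $c=10^{-10}$ and $w^*\in\mathcal W^*$. Put $V_k=\|v^k-v^*\|_{G_k}^2$, with $V_k=0$ if the method stopped before iteration $k$. Then

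$$\mathbb E[V_{k+1}\mid v^k,F_k]\le\Big(1-\frac cr\Big)V_k. \tag{18}$$

**Proof.** We may assume $\rho>0$. First fix $p^0$ and average over $\ell$. The geometric law gives $\mathbb E\Phi_{\ell-1}=\frac1{18}\Phi_0+\frac{17}{18}\mathbb E\Phi_\ell$. Since $\Phi_\ell\le Y_\ell$,

$$9\,\mathbb E(\Phi_\ell-\Phi_{\ell-1})\le\tfrac12\mathbb EY_\ell-\tfrac12\Phi_0 .$$

Let $t_0=\max\{0,(p^0)^\top h\}$. Summing (11) over both blocks and all steps gives $(p^\ell)^\top h\ge(p^0)^\top h-2\ell\omega$. Therefore

$$t_0^2\le2\big((p^\ell)^\top h\big)^2+8\ell^2\omega^2\le4Y_\ell+8\ell^2\omega^2 .$$

As $\mathbb E\ell^2=630$, Lemma 4 implies

$$\mathbb E\big[\|h\|^2-\|\Lambda h\|^2\mid p^0\big]\ge\delta\big(\tfrac18t_0^2+\tfrac12\Phi_0-1001\omega^2\big). \tag{19}$$

Now average over $p^0$. If $p^0=d/\rho$, then $t_0=\eta$. In this case $\Phi_0\ge0$, because $\varphi$ is odd and increasing and its two arguments sum to $\eta\ge0$. For a random signed coordinate vector, $\mathbb E\Phi_0=0$ and $\mathbb Et_0^2=\|h\|^2/(4r)$. Finally,

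$$1001\omega^2\le2002\Big(\frac{\eta^2}{180^2}+91^2\rho^2\Big)\le\frac{\eta^2}{16}+1.7\cdot10^7\rho^2 .$$

The terms in $\eta^2$ cancel in the average of (19), leaving

$$\mathbb E\|\Lambda h\|^2\le\Big(1-\frac{\delta}{64r}\Big)\|h\|^2+0.17\rho^2 .$$

By (9), the descent step absorbs the last term. Since $\delta/64\ge c$, (18) follows. ∎

The metric $G_k$ may become ill-conditioned, so (18) alone is not a Euclidean error bound. However, the left side of (10) does not involve the metric. Since $G_0=I$, we obtain the following.

**Corollary 1.** Under the Assumptions, for every $k$ and every $w^*\in\mathcal W^*$,

$$\mathbb E\big[(\tilde u^k-u^*)^\top(T(\tilde u^k)-T(u^*))\big]\le\tfrac12\Big(1-\frac cr\Big)^k\|v^0-v^*\|^2 .$$

**Remark 3.** An iteration solves $1+\ell$ pairs of sub-VIs, which is 19 pairs on average. The matrix $\Lambda-I$ has rank at most eight, and $F_k^{-1}=\begin{pmatrix}0&I\\I&0\end{pmatrix}F_k^\top J$. The Sherman–Morrison–Woodbury formula updates $F_{12}^{-1}$ and $H$. Hence the expected work outside the sub-VIs is $O(r^2)$ operations per iteration.

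## III. Global Convergence

**Theorem 2.** Suppose that $\m{W}^*$ is nonempty and that $T$ is strongly monotone with modulus $\mu>0$. Then the sub-VIs have unique solutions, and if they are solved exactly,

$$\mathbb E\|\tilde u^k-u^*\|^2\le\frac{\|v^0-v^*\|^2}{2\mu}\Big(1-\frac cr\Big)^k. \tag{20}$$

Moreover, $\|\tilde u^k-u^*\|^2=o\big((1-\frac c{2r})^k\big)$ almost surely. If $f$ and $g$ are cyclically monotone, the same holds for the symmetric variant.

**Proof.** By Lemma 1, the operators in (4)–(5) are continuous and strongly monotone, so each sub-VI has a unique solution. Corollary 1 gives (20). The series $\sum_k(1-\frac c{2r})^{-k}\|\tilde u^k-u^*\|^2$ then has finite expectation, so its terms tend to zero almost surely. ∎

The modulus appears only in the prefactor of (20). Regularizing a monotone problem therefore costs only a logarithm. For $0<\varepsilon<1$, define $\mathrm{SVI}_\varepsilon$ to have the blocks $(x,\xi)\in\mathcal X\times\mathbb R^r$ and $(y,\zeta)\in\mathcal Y\times\mathbb R^r$, the operators

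$$(f(x)+\varepsilon x,\ \varepsilon\xi),\qquad (g(y)+\varepsilon y,\ \varepsilon\zeta),$$

and the $r$ constraints

$$(Ax+\varepsilon\xi)+(By+\varepsilon\zeta)=b .$$

As in [1], the proximal terms make the sub-VIs strongly monotone. Here their centre stays at the origin.

**Theorem 3.** Suppose that $f$ and $g$ are continuous and monotone and that $w^*\in\mathcal W^*$. Let $M=1+\|A\|+3\|B\|$. Apply the method to $\mathrm{SVI}_\varepsilon$ from $v^0=0$, solving the sub-VIs exactly, and put $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\xi^k)$. Then

$$\mathbb E\operatorname{res}(\tilde w^k)\le3\varepsilon\|w^*\|\qquad\text{for all}\quad k\ge\frac rc\ln\frac{M^4}{\varepsilon^3},$$

where the residual is that of the original problem (2). If $f$ and $g$ are cyclically monotone, this also holds for the symmetric variant.

**Proof.** The operator $Q(w)+\varepsilon(x,y,2\lambda)$ is continuous and strongly monotone, so its VI on $\mathcal W$ has a solution $w_\varepsilon$. Then

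$$u_\varepsilon=(x_\varepsilon,\lambda_\varepsilon,y_\varepsilon,\lambda_\varepsilon)$$

solves $\mathrm{SVI}_\varepsilon$ with multiplier $\lambda_\varepsilon$.

Monotonicity of $Q$ gives $(w^*-w_\varepsilon)^\top Q(w_\varepsilon)\le0$. Hence $(w^*-w_\varepsilon)^\top(x_\varepsilon,y_\varepsilon,2\lambda_\varepsilon)\ge0$, and the Cauchy–Schwarz inequality yields $\|u_\varepsilon\|\le\sqrt2\|w^*\|$. The point $v_\varepsilon=(Ax_\varepsilon+\varepsilon\lambda_\varepsilon,\lambda_\varepsilon)$ therefore satisfies $\|v_\varepsilon\|\le\sqrt2M\|w^*\|$. Theorem 2 with $\mu=\varepsilon$ gives

$$\mathbb E\|\tilde u^k-u_\varepsilon\|^2\le\frac{M^2\|w^*\|^2}{\varepsilon}\Big(1-\frac cr\Big)^k\le\frac{\varepsilon^2\|w^*\|^2}{M^2}. \tag{21}$$

In the sub-VIs of $\mathrm{SVI}_\varepsilon$, the equations for the added variables say that $\tilde\xi^k=\lambda'$ and $\tilde\zeta^k=\lambda''$. Consequently,

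$$\big(-\varepsilon\tilde x^k,\ \ -\varepsilon\tilde y^k+B^\top(\tilde\zeta^k-\tilde\xi^k),\ \ A\tilde x^k+B\tilde y^k-b\big)\in Q(\tilde w^k)+N_{\mathcal W}(\tilde w^k).$$

The vector on the left is an $M$-Lipschitz affine function of $\tilde u^k$. Its value at $u_\varepsilon$ is $-\varepsilon(x_\varepsilon,y_\varepsilon,2\lambda_\varepsilon)$, which has norm at most $2\varepsilon\|w^*\|$. The assertion follows from (21). ∎

## IV. A Lower Complexity Bound

In this section $\mathcal X=\mathcal Y=\mathbb R^r$, $A=I$, $B=-I$ and $b=0$. A *call* to the first block either evaluates $f$ at a chosen point or solves

$$f(x)+Hx=\pi$$

for a chosen vector $\pi$ and a chosen matrix $H$ with $H+H^\top\succeq0$. Calls to the second block are defined in the same way with $g$. This covers all penalty matrices and all positive semidefinite proximal matrices. Between calls, a method may compute anything.

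**Theorem 4.** There are absolute constants $c_1,\varepsilon_0>0$ with the following property. Let $r\ge10$ and $0<\varepsilon\le\varepsilon_0/r^2$. Suppose that a deterministic method makes at most $\nu$ calls and returns $w$ with $\operatorname{res}(w)\le\varepsilon$ whenever $f,g$ are Lipschitz and strongly monotone, with arbitrary constants, and $\|w^*\|\le2$. Then

$$\nu\ge c_1r\ln(1/\varepsilon).$$

We first describe the instances. Let $R_1,R_2$ be nonexpansive maps from $\mathbb R^r$ into the unit ball. Define $f$ by

$$f\Big(\frac{s+(1-\varepsilon)R_1(s)}{\sqrt2}\Big)=\frac{s-(1-\varepsilon)R_1(s)}{\sqrt2},\qquad s\in\mathbb R^r, \tag{22}$$

and define $g$ likewise from $R_2$. Since $(1-\varepsilon)R_i$ is a strict contraction, $f$ and $g$ are everywhere defined, Lipschitz and strongly monotone.

The fixed point $(s,t)$ of $(s,t)\mapsto(1-\varepsilon)(R_2(t),R_1(s))$ gives the solution $x^*=y^*=(s+t)/\sqrt2$, $\lambda^*=(s-t)/\sqrt2$. In particular, $\|w^*\|\le2$.

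Because $\|(I+H)^{-1}(I-H)\|\le1$, either kind of call to block $i$ amounts to solving

$$s=s^0+PR_i(s) \tag{23}$$

for a given vector $s^0$ and a given matrix $P$ with $\|P\|<1$. The solution is unique. We store the answer as a *record*: $a=(s,R_1(s))$ for block 1, and $a=(R_2(s),s)$ for block 2. The *slack* of a record at a point $o\in\mathbb R^{2r}$ is

$$S_a(o)=\begin{cases}q(a-o)&\text{for block 1},\\-q(a-o)&\text{for block 2}.\end{cases}$$

The records of a block are *admissible* if they come from some nonexpansive map into the unit ball.

We use the Kirszbraun–Valentine theorem [20]: a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

**Lemma 5.** Let $0<\sigma\le1$, and let $|\cdot|_*$ be a norm on $\mathbb R^{2r}$ with $|a|_*\le\sigma\|a\|$. Let $\|\bar o\|\le1/2$ and $|\bar o-o|_*\le\sigma^2$. Suppose that the records of one block are admissible and satisfy

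$$S_a(\bar o)\ge\max\{0,\ |a-o|_*-2\sigma^2\}. \tag{24}$$

Then every call to that block has an answer that satisfies (24) and keeps the records admissible.

**Proof.** By symmetry, consider block 1. Let $\Theta$ be the dual unit ball of $|\cdot|_*$, so that $\|\theta\|\le\sigma$ on $\Theta$. For $\theta\in\Theta$ and every $a$,

$$q(a-\bar o)+2\sigma^2-\theta^\top(a-o)=\|a_1-\bar o_1-\tfrac12\theta_1\|^2+\kappa_\theta^2-\|a_2-\bar o_2+\tfrac12\theta_2\|^2, \tag{25}$$

where

$$\kappa_\theta^2=2\sigma^2-\theta^\top(\bar o-o)-\tfrac14q(\theta)\ge\tfrac34\sigma^2 .$$

Let $\{\chi_\theta\}$ be the standard orthonormal basis of $\ell^2(\Theta)$. On a subset of $\mathbb R^r\oplus\ell^2(\Theta)$, define a map by

$$(a_1,0)\mapsto a_2,\qquad(\bar o_1,0)\mapsto\bar o_2,\qquad(\bar o_1+\tfrac12\theta_1,\ \kappa_\theta\chi_\theta)\mapsto\bar o_2-\tfrac12\theta_2,$$

where $a$ ranges over the records and $\theta$ over $\Theta$.

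This map is nonexpansive. For pairs involving a record, use admissibility, (24) and (25). For the other pairs, use $\kappa_\theta^2\ge3\sigma^2/4$ and $\|\theta_2\|\le\sigma$. All its values lie in the unit ball.

Extend the map, compose it with the projection onto the unit ball, and restrict it to $\mathbb R^r\times\{0\}$. The resulting map $R_1$ agrees with the records. By nonexpansiveness and (25), every point of its graph satisfies (24). Solving (23) with this map gives the required answer. ∎

**Proof of Theorem 4.** We append two calls that evaluate $f$ and $g$ at the returned point. Calls are answered in stages of $K=\lfloor r/10\rfloor$, and the last stage is completed with arbitrary calls.

*1. The invariant.* At the start of each stage, the records are admissible, and we hold a centre $o$, a scale $\sigma$ and a symmetric matrix $N$ with the following properties. The sums run over all records.

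(a) $S_a(o)\ge4\sigma^2$ for every record, and $\sum_aS_a(o)^{-2}\le K/(4\sigma^4)$.

(b) $\sum_a(a-o)(a-o)^\top/S_a(o)^2\preceq N$.

(c) The least eigenvalue of $N$ is $(24\sigma)^{-2}$, and its eigenspace $\mathcal L$ has codimension at most $r/2$.

Initially there are no records, $o=0$, $\sigma=\sigma_0=1/(2\sqrt r)$ and $N=(24\sigma_0)^{-2}I$.

Each stage will move the centre by at most $\sigma\sqrt{2K}$ and then at least halve $\sigma$. Thus the centre always has norm at most $1/2$. Within a stage, we call a record *old* if it comes from an earlier stage and *new* otherwise.

*2. Moving the centre.* For each call we make two moves of length $\sigma$. For a call to block 1, we move in the second half of the coordinates, answer, and then move in the first half. For block 2, we use the halves in the opposite order.

Let $D$ be the sum of the moves made so far in the stage. For an old record, put

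$$\tau_a=\frac{(a-o)^\top JD}{S_a(o)},$$

and call it *frozen* if $|\tau_a|\ge1/12$. Each move is chosen in $\mathcal L$, orthogonal to the earlier moves of the stage, and orthogonal to $a-o$ for every new or frozen record $a$.

Such a move exists. Each move is an eigenvector of $J$, so $JD\in\mathcal L$. By (b) and (c),

$$\sum_{a\text{ old}}\tau_a^2\le\frac{\|D\|^2}{(24\sigma)^2}\le\frac{2K}{24^2}.$$

Hence at most $K/2$ records are frozen. We therefore impose at most $r/2+2K+K+K/2<r$ linear conditions in an $r$-dimensional space.

A move changes $\tau_a$ by at most $1/24$, and leaves it unchanged if $a$ is frozen. So $|\tau_a|\le1/8$ throughout. Also $q(D)\in\{0,\pm\sigma^2\}$. Using (a), we obtain

$$S_a(o+D)\ge(1-2|\tau_a|)S_a(o)-\sigma^2\ge\tfrac12S_a(o)\qquad\text{for old }a. \tag{26}$$

Every move made after a new record $a$ is created is orthogonal to $a-o-D$. The slack of $a$ thus changes only through $q(D)$. At each later answer of the same block in this stage, the slack equals its value at creation. Between calls, it exceeds that value by $\sigma^2$.

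*3. Answering.* Let $D_j$ be the displacement when the $j$th call of the stage is answered. Define

$$N_j=N+\sigma^{-4}\sum_{i\le j}D_iD_i^\top,\qquad |a|_j=\tfrac1{24}\big(a^\top N_j^{-1}a\big)^{1/2}.$$

These norms decrease with $j$ and satisfy $|a|_j\le\sigma\|a\|$ and $|D_j|_j\le\sigma^2$. We answer by Lemma 5, with $\bar o=o+D_j$ and the norm $|\cdot|_j$.

Its hypothesis (24) holds for old records because (b) and (26) give

$$|a-o|_j\le S_a(o)/24\le S_a(\bar o).$$

It holds for new records of the called block because it held when they were created, their slack is the same as it was then, and the norm has not increased.

Let $D$ now be the final displacement of the stage, and put $o^+=o+D$. By (24) and the last paragraph of part 2, every new record satisfies $S_a(o^+)\ge\sigma^2$ and $|a-o|_K\le2S_a(o^+)$. Thus

$$(a-o)^\top N_K^{-1}(a-o)\le48^2S_a(o^+)^2\qquad\text{for new }a. \tag{27}$$

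*4. Restoring the invariant.* By (a) and (26), all records have slack at least $\sigma^2$ at $o^+$, and

$$\gamma:=\sum_aS_a(o^+)^{-2}\le2K\sigma^{-4}.$$

Set

$$\bar N=8\Big(N_K+\sum_{a\text{ new}}\frac{(a-o)(a-o)^\top}{S_a(o^+)^2}+\gamma DD^\top\Big).$$

We have $(a-o^+)(a-o^+)^\top\preceq2(a-o)(a-o)^\top+2DD^\top$. With (26), this shows that (b) holds for $o^+$ and $\bar N$.

Choose $\sigma^+$ so that $(24\sigma^+)^{-2}$ is the $(\lfloor r/2\rfloor+1)$st largest eigenvalue of $\bar N$. Form $N^+$ by raising all smaller eigenvalues of $\bar N$ to this value. Since $\bar N\succeq8N$, we have $\sigma^+\le\sigma/2$. Properties (a)–(c) now hold for $o^+,\sigma^+,N^+$.

*5. The decrease of the scale.* We claim that

$$\ln\det\bar N\le\ln\det N+C_0r \tag{28}$$

for an absolute constant $C_0$.

Let $\mathbf D=[D_1,\dots,D_K]$. Let $U$ be the bidiagonal matrix for which $\mathbf DU$ has columns $D_j-D_{j-1}$, where $D_0=0$. Then $\det U=1$, and these columns have squared norm at most $2\sigma^2$. By (c) and Hadamard's inequality,

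$$\begin{aligned}\frac{\det N_K}{\det N}&\le\det\big(I+24^2\sigma^{-2}\mathbf D^\top\mathbf D\big)\\&=\det\big(U^\top U+24^2\sigma^{-2}(\mathbf DU)^\top\mathbf DU\big)\le(2+2\cdot24^2)^K .\end{aligned}$$

By (27), each new record multiplies the determinant by at most $1+48^2$. The term $\gamma DD^\top$ multiplies it by at most $1+\gamma D^\top N^{-1}D\le1+48^2K^2$. The leading factor contributes $8^{2r}$. This proves (28).

In forming $N^+$, we raise at most $3r/2$ eigenvalues, each by a factor of at most $(\sigma/\sigma^+)^2$. Let $\sigma_t$ and $N^{(t)}$ be the values after $t$ stages. Summing over the stages and using (c), we get

$$2r\ln\frac{\sigma_0^2}{\sigma_t^2}\le\ln\frac{\det N^{(t)}}{\det N^{(0)}}\le C_0rt+\frac{3r}2\ln\frac{\sigma_0^2}{\sigma_t^2}.$$

Hence

$$\sigma_t^2\ge\frac{\exp(-2C_0t)}{4r}. \tag{29}$$

*6. The final residual.* Let $t=\lceil(\nu+2)/K\rceil$, and let $o$ be the final centre. The records are admissible, so some instance (22) produces all the answers given. Let $a$ and $a'$ be the records of the appended evaluations of $f$ and $g$. By (a),

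$$8\sigma_t^2\le q(a-o)-q(a'-o)\le\|a-a'\|\,\|a+a'-2o\| .$$

Since $\|a_2\|\le1$, $\|a_1'\|\le1$ and $\|o\|\le1/2$, the last factor is at most $4+\|a-a'\|$. It follows that $\|a-a'\|\ge\sigma_t^2$.

On the other hand, (22) shows that the returned point $w=(x,y,\lambda)$ satisfies

$$\|a-a'\|\le\|(x-y,\ f(x)+g(y))\|+\sqrt2\,\varepsilon\le\sqrt2\operatorname{res}(w)+\sqrt2\,\varepsilon\le3\varepsilon .$$

Combining this with (29) gives

$$\frac{\nu+2}{K}+1\ge\frac1{2C_0}\ln\frac1{12r\varepsilon}.$$

For a sufficiently small $\varepsilon_0$, the condition $\varepsilon\le\varepsilon_0/r^2$ makes the right side at least $\max\{6,\ \ln(1/\varepsilon)/(4C_0)\}$. Since $K\ge\max\{1,r/20\}$, we conclude that $\nu\ge r\ln(1/\varepsilon)/(160C_0)$. ∎

## V. Conclusion

Learning the penalty matrix turns the Fejér monotonicity of the parallel alternating direction method into an expected linear contraction whose rate depends only on the number of coupling constraints. With fixed proximal terms, every solvable problem (2) is solved to expected relative residual $\varepsilon$ in $O(r\log(M/\varepsilon))$ iterations. In the range of Theorem 4, no deterministic penalty rule has a better order.

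The results count exact sub-VIs in exact arithmetic, and a dense penalty can make a sub-VI harder than a scalar one does. The constants were chosen to keep the proofs short and are far too conservative for computation; no numerical efficiency is claimed. The lower bound uses general monotone operators and covers deterministic methods. We have not extended it to randomized methods, such as ours, or to convex programs.

## References

[1] Sun, M., Liu, J.: Proximal parallel alternating direction method for monotone structured variational inequalities. Int. J. Eng. Math. Phys. Sci. 2013, 7(3).

[2] He, B.S.: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. Comput. Optim. Appl. 2009, 42: 195-212.

[3] Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. IEEE Trans. Automat. Control 2017, 62: 532-544.

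[4] Yang, W.H., Han, D.R.: Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. SIAM J. Numer. Anal. 2016, 54: 625-640.

[5] He, B.S., Liao, L.Z., Han, D.R., Yang, H.: A new inexact alternating directions method for monotone variational inequalities. Math. Program. 2002, 92: 103-118.

[6] Xu, Z., Figueiredo, M.A.T., Goldstein, T.: Adaptive ADMM with spectral penalty parameter selection. AISTATS (2017).

[7] Zhang, W., Gao, W., Udell, M.: Operator splitting methods with online scaling. arXiv:2609.10732 (2026).

[8] Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827 (2026).

[9] Huang, Z., Khachiyan, L., Sikorski, K.: Approximating fixed points of weakly contracting mappings. J. Complexity 1999, 15: 200-213.

[10] Jiang, H., Lee, Y.T., Song, Z., Wong, S.C.: An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC (2020).

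[11] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).

[12] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 1962, 29: 341-346.

[13] Spingarn, J.E.: Applications of the method of partial inverses to convex programming: decomposition. Math. Program. 1985, 32: 199-223.

[14] Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985).

[15] Dunagan, J., Vempala, S.: A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program. 2008, 114: 101-114.

[16] Peña, J., Soheili, N.: Solving conic systems via projection and rescaling. Math. Program. 2017, 166: 87-111.

[17] Leventhal, D., Lewis, A.S.: Randomized Hessian estimation and directional search. Optimization 2011, 60: 329-345.

[18] Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. ICML (2022).

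[19] Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 2015, 44: 1573-1582.

[20] Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. 1945, 67: 83-93.
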